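\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs}
\usepackage{algorithm,algpseudocode,hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\HAR}{\textsc{HARISSA}}
\newcommand{\Logistic}{\textsc{LogisticSV}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}
\title{\HAR: Online False Discovery Rate Control\\
at the Square-Root Rate under Pure Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An online testing procedure must accept or reject each hypothesis as it arrives. When
the data are sensitive, the standard tool is the sparse vector technique, whose noise
under pure differential privacy is proportional to the number $c$ of discoveries. With
$n$ individuals, this allows about $\sqrt n$ discoveries at ordinary effect sizes. The
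usual way to do better is to accept a probability $\delta$ that privacy fails.

We show that this concession is unnecessary. We give a sparse vector algorithm that is
$\eps$-differentially private, with $\delta=0$, on every database and against every
adaptive analyst. On sub-Gaussian data, its answers are close in total variation to those
obtained by adding independent noise of scale $\widetilde O(\sqrt c/\eps)$. This gives
online false discovery rate (FDR) control with room for $\widetilde\Omega(\eps^2n)$
discoveries, at a vanishing loss in significance level. The bound is optimal up to
logarithms even among offline procedures, and no purely private procedure that sees only
the $p$-values can attain it. The same method characterizes, up to a logarithm, which
streams of arbitrary tests can be decided exactly, online, under pure privacy. Our
algorithms take exponential time.
\end{abstract}

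\section{Introduction}

A large study of a fixed group of people is often mined for years. New hypotheses are
proposed as old ones are settled, and each is judged before the next is known. Two things
can go wrong. Chance patterns can be reported as findings, and the published findings can
disclose the records of the participants. Online control of the \emph{false discovery
rate} (FDR) \cite{FS08,JM18} addresses the first danger, and \emph{differential privacy}
\cite{DMNS06} addresses the second.

The two safeguards treat a discovery in opposite ways. An online FDR procedure earns
budget with every discovery, while a private procedure spends budget on it. Privacy
therefore decides how many discoveries one database can support. A statistic that is a sum
over $n$ individuals has sampling noise of order $\sqrt n$. To report $c$ discoveries under
$\eps$-differential privacy, the sparse vector technique \cite{DNRRV09,DR14} adds noise of
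order $c/\eps$. The added noise dominates once $c$ exceeds $\eps\sqrt n$.

Under $(\eps,\delta)$-differential privacy the noise can be lowered to
$\sqrt{c\log(1/\delta)}/\eps$. The saving comes from cancellation among the privacy losses
of successive answers, and $\delta$ pays for the rare transcripts on which they fail to
cancel. Pure privacy has to hold on those transcripts too. An offline algorithm can
reweight its whole output distribution and then normalize it once. An online algorithm
cannot, since it commits to each answer before it knows the remaining questions. We ask
whether an online algorithm can have both $\delta=0$ and the square root.

\paragraph{Related Work.}
Private FDR control began with the offline procedure of Dwork, Su and Zhang \cite{DSZ21};
see also \cite{XC23}. Zhang, Kamath and Cummings \cite{ZKC21} introduced the online
problem. Their algorithm PAPRIKA combines sparse vector with the SAFFRON rule
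\cite{RZWJ18}. Its noise is linear in $c$, its privacy guarantee has $\delta>0$, and its
power is assessed by simulation. It also gives up the use that SAFFRON makes of its
candidacy indicators in setting thresholds.

Several refinements of sparse vector reduce the number of answers that are charged for,
by charging only near the threshold \cite{BSU17,CL23} or only the individuals who
contribute \cite{KMS21}. Their square-root savings need $\delta>0$. Purification
\cite{LWMW25} removes $\delta$ when $\log(1/\delta)$ exceeds the logarithm of the number
of outputs. Here that logarithm is at least of order $c$, so the noise becomes linear again.

Offline, pure privacy is known to beat basic composition. Examples include mean estimation
\cite{BKSW19,HKM22}, sparse mean estimation \cite{GH22} and query release
\cite{Fit26,Zou26}. The general tools are the extension lemma \cite{BCSZ18} and
reductions from privacy to robustness \cite{HKMN23,AUZ23}, which need the whole problem in
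advance. Robust mean estimation with coordinates arriving online was studied, without
privacy, in \cite{KDXL23}. We know of no earlier purely private online procedure whose noise
is sublinear in $c$, even for tests on independent coin flips.

Our construction borrows several ideas. It starts from the exponential mechanism
\cite{MT07}. It compares outputs in pairs with a bounded contribution from each
individual, as in private testing and hypothesis selection \cite{CKMSU19,BKSW19}. It stops
using an individual who has contributed too much \cite{KMS21,FZ21}, and it gives a binary
test a third outcome \cite{BSU17,CL23}. The new step is to apply the stopping rule inside
the \emph{reciprocal} of the probability of a transcript. The resulting weights can be
sampled online, and the probability mass that they leave over is itself private.

\paragraph{Our Results.}
Section~\ref{s.algo} presents the HARmonic Iterative Sparse Selection Algorithm (\HAR,
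Algorithm~\ref{algo}). It is always $\eps$-differentially private
(Theorem~\ref{thm.priv}). On databases that satisfy a resilience condition, which holds
for sub-Gaussian samples, it simulates the addition of independent noise of scale
$\widetilde O(\sqrt c/\eps)$ (Theorem~\ref{thm.sim}). The number of queries enters only
through logarithms. Standard online FDR rules can then be run on top of it, with
finite-sample guarantees on both FDR and power (Theorem~\ref{thm.fdr}).

Section~\ref{s.opt} gives matching lower bounds (Theorem~\ref{thm.lower}). The table
shows how many discoveries are possible for independent Bernoulli features with effects
of size $\widetilde\Theta(n^{-1/2})$, ignoring logarithms of $n$ and of the number of
hypotheses.
\begin{center}
\begin{tabular}{@{}lll@{}}
\toprule
Procedure & Privacy & Discoveries\\ \midrule
Sparse vector & $\eps$ & $\eps\sqrt n$\\
Sparse vector with advanced composition & $(\eps,\delta)$ & $\eps^2n/\log(1/\delta)$\\
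\HAR & $\eps$ & $\eps^2n$\\ \midrule
Any procedure, even offline & $\eps$ & at most $\eps^2n$\\
Any procedure that sees only the $p$-values & $\eps$ & at most $\eps\sqrt n$\\
\bottomrule
\end{tabular}
\end{center}
In that section we also treat tests that are not based on sums. We show that exact online
testing under pure privacy is equivalent, up to a logarithm, to a non-private mistake
bound on corrupted data (Theorem~\ref{thm.char}).

These results are information-theoretic. The algorithms take exponential time, and the
logarithmic factors are not optimized. Whether the same rate can be reached efficiently is
left open. All proofs are in the appendix.

\section{Preliminaries}

\subsection{Background on Differential Privacy}

A database is a tuple $D=(d_1,\dots,d_n)\in\mathcal D^n$. We write $d(D,D')$ for the
number of entries in which two databases differ, and call them \emph{neighbors} if
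$d(D,D')\le1$. An \emph{analyst} looks at the answers received so far, and either stops or
poses a query $q_t:\mathcal D\to[-1,1]$. The query asks whether $\sum_iq_t(d_i)$ is positive.
Any other threshold can be absorbed into $q_t$. By conditioning on their coins, we take
analysts to be deterministic. The sequence of answers is the \emph{transcript}.

\begin{definition}[Pure Differential Privacy \cite{DMNS06}]
A non-negative function $F$ of the database is \emph{$\rho$-stable} if
$F(D)\le e^\rho F(D')$ for all neighbors $D,D'$. An interactive algorithm is
\emph{$\eps$-differentially private} if, for every analyst, the probability of every
transcript is $\eps$-stable.
\end{definition}

Sums of $\rho$-stable functions are $\rho$-stable. In products and quotients the
parameters add.

Our benchmark is a simple algorithm that we call \Logistic. Fix $\beta>0$, and write
\[
x_{it}=q_t(d_i),\qquad z_t=\beta\sum_{i=1}^n x_{it}.
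\]
\Logistic\ answers $y_t=1$ with probability $1/(1+e^{-z_t})$, and $y_t=0$ otherwise. It
halts after $c$ positive answers or $k$ queries. Equivalently, it reports whether
$\sum_ix_{it}+N_t>0$, where the $N_t$ are independent logistic variables of scale
$1/\beta$. These satisfy $\Pr(|N_t|>r)\le2e^{-\beta r}$. With $s_t=1-2y_t$, the probability
$P(y)$ of a transcript is given by
\begin{equation}\label{eq.recip}
\frac1{P(y)}=\prod_t\bigl(1+e^{s_tz_t}\bigr)
=\sum_{A}\exp\Bigl(\sum_{i=1}^n\ \beta\sum_{t\in A}s_tx_{it}\Bigr),
\end{equation}
where $A$ ranges over all sets of steps. A complete transcript is determined by the
positions of its positive answers, so each analyst has at most $(k+1)^c$ of them.

\subsection{Background on Online False Discovery Rate Control}\label{s.fdr}

Hypothesis $t$ comes with a feature $\phi_t:\mathcal D\to[0,1]$, the statistic
$S_t=\sum_i\phi_t(d_i)$, and the $p$-value $p_t=G_t(S_t)$. Here
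$G_t:(-\infty,n]\to[0,1]$ is non-increasing and equals $1$ on $(-\infty,0]$. If $t$
belongs to the set $\mathcal H^0$ of true nulls, then $\Pr(p_t\le u)\le u$ for all $u\in[0,1]$.
This covers the Bernoulli and truncated exponential tests used in \cite{DSZ21,ZKC21}.
Adapting the multiplicative sensitivity of \cite{DSZ21}, we call the $p$-values
\emph{$(\eta,\mu)$-sensitive} if
\begin{equation}\label{eq.sens}
G_t(s-1)\le e^\eta\max\{G_t(s),\mu\}\qquad\text{for all $t$ and all $s\le n$.}
\end{equation}

If $\mathcal R(t)$ is the set of rejections up to time $t$, then
\[
\FDR(t)=\E\left[\frac{|\mathcal R(t)\cap\mathcal H^0|}{\max\{1,|\mathcal R(t)|\}}\right].
\]
A \emph{rule} sets levels $\alpha_t=f_t(R_1,\dots,R_{t-1})\in[0,1)$ and decisions
$R_t=I(p_t\le\alpha_t)$. It is \emph{monotone} if every $f_t$ is coordinatewise
non-decreasing. It has \emph{level $\alpha$} if
$\sum_{j\le t}\alpha_j\le\alpha\max\{1,\sum_{j\le t}R_j\}$ always holds. The standard
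monotone rule of level $\alpha$ is LORD++ \cite{JM18,RYWJ17}:
\[
\alpha_t=W_0\gamma_t+(\alpha-W_0)\gamma_{t-\tau_1}+\alpha\sum_{j\ge2}\gamma_{t-\tau_j}.
\]
Here the $\tau_j$ are the rejection times before $t$, $0<W_0\le\alpha$, and $(\gamma_j)$ is
a non-increasing sequence of non-negative numbers with sum one.

SAFFRON with a constant $\lambda\in(0,1)$ chooses $\alpha_t\le\lambda$ as a function of the
past decisions and of the past \emph{candidacy indicators} $I(p_j\le\lambda)$. It has
$\FDR(t)\le\alpha$ for all $t$ when the null $p$-values are independent of each other and
of the non-null ones \cite{RZWJ18}.

\section{Purely private online false discovery rate control}\label{s.algo}

Our algorithm is read off from \eqref{eq.recip}. Think of the set $A$ as a \emph{rival}
transcript, namely the one that reverses the answers at the steps in $A$. The inner sum in
\eqref{eq.recip} measures how strongly individual $i$ favors the rival over the actual
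transcript. We call it her \emph{balance}. \HAR\ freezes each balance as soon as its
absolute value reaches a cap $\kappa$, separately for every rival.

Let $n,k\ge2$, $1\le c\le k$ and $0<\eps\le10$. Given a failure probability
$0<\zeta\le1/2$ and a resilience parameter $\Lambda\ge1$, set
\begin{equation}\label{eq.par}
\begin{gathered}
L=\lceil\log(32nk/\zeta^2)\rceil,\qquad J=\lceil\log_2(2/\zeta)\rceil,\qquad a=32cL,\\
h=\frac1{2c},\qquad \kappa=\frac{\eps}{22J},\qquad \beta=\frac{\kappa}{8\sqrt{a\Lambda L}}.
\end{gathered}
\end{equation}

\begin{algorithm}[ht]
\caption{\HAR$(D,k,c,\eps,\zeta,\Lambda)$}\label{algo}
\begin{algorithmic}
\State Start an epoch: the only rival is $A=\emptyset$, with weight $w(\emptyset)=1$ and
balances $\ell_i(\emptyset)=0$.
\For{each query $q_t$}
\State Call $i$ \emph{active} in the rival $A$ if $|A|<a$ and $|\ell_i(A)|<\kappa$.
\State Set $z_t(A)=\beta\sum_{i\text{ active in }A}x_{it}$ if $|A|<a$, and
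$z_t(A)=-\log k$ if $|A|\ge a$.
\State Set $Z=\sum_Aw(A)$, \ $U=\frac1Z\sum_Aw(A)e^{z_t(A)}$, \
$V=\frac1Z\sum_Aw(A)e^{-z_t(A)}$.
\State Output $y_t=0$ with probability $\frac1{1+U}$, $y_t=1$ with probability
$\frac{1-h}{1+V}$, and $y_t=1^*$ otherwise.
\If{$y_t=1^*$}
\State Discard all rivals and start a new epoch.
\Else
\State Let $s_t=1-2y_t$. Keep each rival $A$, and add the rival $A\cup\{t\}$ with
\State \quad $w(A\cup\{t\})=w(A)e^{s_tz_t(A)}$ \ and \
$\ell_i(A\cup\{t\})=\ell_i(A)+\beta s_tx_{it}\,I(i\text{ active in }A)$.
\EndIf
\State Halt after $k$ queries, $c$ positive answers ($1$ or $1^*$), or $J$ answers $1^*$.
\EndFor
\end{algorithmic}
\end{algorithm}

An answer $0$ multiplies $Z$ by $1+U$, and an answer $1$ multiplies it by $1+V$. The
probabilities therefore telescope. Within an epoch, a sequence of unstarred answers has
probability $1/Z$, up to powers of $1-h$. One individual changes $\log Z$ by $O(\kappa)$,
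however many answers have been given.

The difficulty with any such truncation is that the probabilities of the next answer no
longer sum to one, and renormalizing them would cost privacy at every step. Working with
reciprocals avoids this. By Cauchy--Schwarz $UV\ge1$, so the probabilities sum to at most
one, and the remainder is
\begin{equation}\label{eq.star}
1-\frac1{1+U}-\frac{1-h}{1+V}=\frac{UV-1+h+hU}{(1+U)(1+V)}.
\end{equation}
The term $UV-1$ measures how much the rivals disagree about the current query. After
adding the floor $h$, it is an average of positive stable terms. So the remainder can be
published as an answer of its own, $1^*$, which counts as positive and triggers a restart.

\begin{theorem}\label{thm.priv}
\HAR\ is $\eps$-differentially private.
\end{theorem}

The proof is in Appendix~\ref{app.priv}. It assumes nothing about the data or the queries.

Accuracy does require an assumption, because packing arguments \cite{HT10} rule out noise
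sublinear in $c$ on worst-case databases. We use a form of resilience \cite{SCV18}: no
group of individuals deviates from the mean in concert on many queries. Write
$\tilde x_{it}=x_{it}-\frac1n\sum_jx_{jt}$.

\begin{definition}[Resilience]\label{def.res}
A database is \emph{$\Lambda$-resilient} for an analyst if the following holds along every
transcript of \Logistic. For every set $A$ of at most $a$ steps, every
$\xi\in\{-1,0,1\}^n$ with $b$ non-zero entries, and all intervals of steps $I_1,\dots,I_n$,
\[
\sum_{t\in A}\Bigl(\sum_{i:\,t\in I_i}\xi_i\tilde x_{it}\Bigr)^2\le\Lambda\,b\,(a+b).
\]
\end{definition}

Every database is $4a$-resilient, and random ones are far more so. A random vector $X$ is
\emph{$\sigma$-sub-Gaussian} if $\E e^{\langle u,X-\E X\rangle}\le e^{\sigma^2\|u\|_2^2/2}$
for all $u$. By Hoeffding's lemma, independent features in $[0,1]$ have $\sigma=1/2$.
Features that fall into independent groups of size at most $m$ have $\sigma=\sqrt m/2$.

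\begin{lemma}\label{lem.res}
Let $d_1,\dots,d_n$ be i.i.d. Suppose that $(q_t(d_1))_t$ is $\sigma$-sub-Gaussian along
each fixed transcript of the analyst. Then $D$ is $96\sigma^2L$-resilient with probability
at least $1-\zeta$.
\end{lemma}

We also need
\begin{equation}\label{eq.n}
n\ge16aL/\kappa=\Theta(cL^2J/\eps).
\end{equation}
Theorem~\ref{thm.lower} shows that a condition of this kind is necessary.

\begin{theorem}\label{thm.sim}
Assume \eqref{eq.n}, and let $D$ be $\Lambda$-resilient for the analyst. Then the
transcript of \HAR, with stars erased, is within total variation distance $\zeta$ of the
transcript of \Logistic\ with noise scale
\[
1/\beta=O\bigl(\sqrt{c\Lambda}\,LJ/\eps\bigr).
\]
\end{theorem}

No gap between the query values and their thresholds is required. Theorem~\ref{thm.sim}
and Lemma~\ref{lem.res} are proved in Appendix~\ref{app.sim}.

We now run an FDR rule on top of \HAR. As in \cite{DSZ21,ZKC21}, we shift the threshold so
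that the noise cannot favor a rejection. Let $\Delta=L/\beta$. To \emph{test hypothesis $t$
at level $\alpha_t$}, compute
\[
T_t=\inf\{s\le n: G_t(s-\Delta)\le\alpha_t\}.
\]
If the set is empty or \HAR\ has halted, accept. Otherwise $T_t\in[0,n]$. In that case
submit the query $\phi_t-T_t/n$, and reject if the answer is positive. This procedure is
an analyst for \HAR. It is therefore $\eps$-differentially private, even when the
hypotheses are chosen adaptively. For the statistical guarantees we take the sequence of
hypotheses to be fixed, although the procedure does not know it in advance.

\begin{theorem}\label{thm.fdr}
Let $d_1,\dots,d_n$ be i.i.d., and let $(\phi_t(d_1))_{t\le k}$ be $\sigma$-sub-Gaussian
with $\sigma\ge1/2$. Take $\Lambda=96\sigma^2L$, so that
$\Delta=O(\sigma\sqrt c\,L^{5/2}J/\eps)$, and assume \eqref{eq.n}. Then the following hold.

\noindent(a) With probability at least $1-3\zeta$ under a suitable coupling, the procedure
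makes exactly the first $c$ rejections that the non-private rule makes on a sequence
$(\tilde p_t)$. Each $\tilde p_t$ is a function of $S_t$ and its own independent noise, and
$p_t\le\tilde p_t\le G_t(S_t-2\Delta)$.

\noindent(b) If the rule is monotone of level $\alpha$, and the null statistics are
independent of each other and of the non-null ones, then $\FDR(t)\le\alpha+3\zeta$ for all
$t\le k$.

\noindent(c) Let the rule be monotone and the $p$-values $(\eta,\mu)$-sensitive, and put
$\omega=\eta\lceil2\Delta\rceil$. With probability at least $1-3\zeta$, until its $c$-th
discovery the procedure rejects every hypothesis that the non-private rule rejects on the
sequence $(e^\omega\max\{p_t,\mu\})_t$.
\end{theorem}

Running the rule at level $\alpha-3\zeta$ gives FDR control at level $\alpha$. The
parameter $\zeta$ plays no part in the privacy guarantee, and it enters the noise only
through logarithms.

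When the number of hypotheses is itself below $\eps^2n$ by a polylogarithmic factor, we can
also afford the candidacy step. Replace both $k$ and $c$ by $2k$, and $\sigma$ by
$\sqrt2\sigma$. Declare hypothesis $t$ a candidate if its test at level $\lambda$ is
positive. Reject a candidate if $\alpha_t=\lambda$, or if a second test at level $\alpha_t$
is positive.

\begin{corollary}\label{cor.saffron}
With these changes, parts (a) and (b) of Theorem~\ref{thm.fdr} hold for SAFFRON with
constant $\lambda$, with no limit on the number of rejections.
\end{corollary}

Theorem~\ref{thm.fdr} and Corollary~\ref{cor.saffron} are proved in
Appendix~\ref{app.fdr}.

The main work behind these results is the next lemma, which says that freezing the
balances rarely increases the sum in \eqref{eq.recip} by much. A typical rival differs from
the transcript in $O(c)$ places, with random signs, so its balances have size about
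$\beta\sqrt c\ll\kappa$. This is where the square root comes from. The proof, in
Appendix~\ref{app.key}, must also control the exponentially many atypical rivals, whose
weights can grow a great deal when balances freeze.

\begin{lemma}\label{lem.key}
Assume \eqref{eq.n}, and let $D$ be $\Lambda$-resilient for the analyst. For a transcript
$y$ of \Logistic, let $Z(y)$ be the total weight of the rivals after the updates of
Algorithm~\ref{algo} along $y$, in a single epoch. Then
\[
\E_{y\sim P}\Bigl[\Bigl(1-\frac1{P(y)Z(y)}\Bigr)_+\Bigr]\le5e^{-L}.
\]
\end{lemma}

\section{Optimality}\label{s.opt}

\subsection{Testing with Bernoulli Observations}

We use the first model of \cite{ZKC21}. Each individual has $k$ independent binary
features. A null feature has mean $1/2$, a non-null feature has a larger mean, and
$G_t(s)=\Pr(\mathrm{Bin}(n,1/2)\ge s)$. For $\mu=n^{-O(1)}$, these $p$-values are
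$(\eta,\mu)$-sensitive with $\eta=O(\sqrt{(\log n)/n})$ \cite{DSZ21}.

\begin{corollary}\label{cor.bern}
Fix $\alpha\in(0,1)$, and let $n\to\infty$ with $k\le n^{O(1)}$ and
$c=o(\eps^2n/\log^8n)$. There is an $\eps$-differentially private online procedure with
the following properties, whatever the non-null means. It has $\FDR(t)\le\alpha$ for all
$t$. With probability at least $1-3/n$, until its $c$-th discovery it rejects every
hypothesis rejected by non-private LORD++ at level $(1-o(1))\alpha$, where $\gamma_j=1/k$
for $j\le k$ and $W_0$ is half the level.
\end{corollary}

For the lower bounds, suppose that exactly $c$ features are non-null, each with mean
$1/2+\theta$. Say that a procedure \emph{detects $\theta$} if its FDR plus the expected
fraction of non-nulls that it misses is at most $1/4$, for every placement of the non-nulls.

\begin{theorem}\label{thm.lower}
Let $k\ge32c$ and $\Psi=\frac c2\log\frac k{16c}-\log4$.

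\noindent(a) Take $\sigma=1/2$ and $\zeta=1/100$ in Theorem~\ref{thm.fdr}, and assume
\eqref{eq.n}. An $\eps$-differentially private online procedure detects every
\[
\theta\ge\sqrt{\frac{2\log(100k)}n}+\frac{2\Delta}n,\qquad\text{where}\quad
\frac\Delta n=O\Bigl(\frac{\sqrt c\,\log^{5/2}(nk)}{\eps n}\Bigr).
\]
(b) If an $\eps$-differentially private procedure, online or not, detects $\theta$, then
$4\eps n\min\{1,\theta\sqrt{2c}\}\ge\Psi$.

\noindent(c) If in addition its output distribution depends only on $p_1,\dots,p_k$, then
$\eps(2n\theta+\log4c)\ge\Psi$.
\end{theorem}

Up to logarithms, pure privacy thus costs $\sqrt c/(\eps n)$ in effect size and requires
$n\gtrsim c/\eps$, both online and offline. By part (c), the cost rises to $c/(\eps n)$ for
any procedure whose input is a stream of $p$-values. In this model the $p$-values are
sufficient statistics, and yet an optimal private procedure has to look beyond them. The
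lower bounds are packing arguments in the style of \cite{HT10,ASZ21}. The proofs for this
subsection are in Appendix~\ref{app.lower}.

\subsection{Testing with Arbitrary Statistics}

The reciprocal construction is not tied to sums. Let the database be an $n\times k$ array
with arbitrary entries, whose column $t$ is revealed just before decision $t$ is due.
A \emph{testing problem} is a set $\mathcal P$ of pairs $(D,y)$, in which $y\in\{0,1\}^k$
lists the correct decisions for $D$. For example, $D$ might range over the typical samples
from each distribution in a model. An algorithm \emph{solves} $\mathcal P$ with probability
$1-\zeta$ if, for every $(D,y)\in\mathcal P$, it outputs $y$ on $D$ with at least that
probability. Privacy is required on all databases.

We compare this with non-private prediction in the mistake-bound model \cite{Lit88}. A
\emph{predictor} is a deterministic map that guesses $y_t$ from the first $t$ columns and
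the correct earlier decisions $y_1,\dots,y_{t-1}$. Let $M(D',y)$ be its number of mistakes
on the array $D'$. The predictor has \emph{margin} $g$ if
\[
g\cdot M(D',y)\le d(D,D')\qquad\text{for all $(D,y)\in\mathcal P$ and all $D'$.}
\]
In words, an adversary must corrupt $g$ individuals for each mistake that it causes.

\begin{theorem}\label{thm.char}
If an $\eps$-differentially private online algorithm solves $\mathcal P$ with probability
$3/4$, then some predictor has margin $1/(3\eps)$. Conversely, if some predictor has margin
$(11/\eps)\log(8k^2/\zeta^2)$, then an $\eps$-differentially private online algorithm solves
$\mathcal P$ with probability $1-\zeta$.
\end{theorem}

This is an online counterpart of the equivalence between pure privacy and robustness
\cite{HKMN23,AUZ23}. It applies to problems with a single correct output, whereas
Theorem~\ref{thm.sim} also handles borderline hypotheses. The proof is in
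Appendix~\ref{app.char}.

\appendix

\section{Proof of Theorem \ref{thm.priv}}\label{app.priv}

\begin{proof}
Fix an analyst and a transcript. This fixes the queries and the division into at most $J$
epochs. The probability of the transcript is a product over the epochs, so it suffices to
show that each factor is $22\kappa$-stable.

By induction on the updates, $\log w(A)$ equals $\sum_i\ell_i(A)$ plus a term that does not
depend on the database. The balance $\ell_i(A)$ depends on the database only through $d_i$,
and $|\ell_i(A)|\le\kappa+\beta\le2\kappa$. Hence every weight is $4\kappa$-stable, along
every sequence of answers. At any step, $ZU$ and $ZV$ are the total weights of the rivals
that the answers $0$ and $1$ would add. So $Z$, $ZU$, $Z(1+U)$ and $Z(1+V)$ are all
$4\kappa$-stable.

Suppose that an epoch begins with a sequence of unstarred answers, $j$ of them positive.
By telescoping, this sequence has probability $(1-h)^j/Z$, where $Z$ is the total weight
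after it. This is $4\kappa$-stable, which settles an epoch without a star.

By \eqref{eq.star}, the same sequence followed by $1^*$ at step $t$ has probability
\begin{equation}\label{eq.starprob}
(1-h)^j\,\frac{Z^2(UV-1+h)+hZ\cdot ZU}{Z\cdot Z(1+U)\cdot Z(1+V)}.
\end{equation}
The denominator is $12\kappa$-stable, and $hZ\cdot ZU$ is $8\kappa$-stable. Symmetrizing over
pairs of rivals gives
\[
Z^2(UV-1+h)=\sum_{A,A'}w(A)w(A')\,\psi\bigl(z_t(A)-z_t(A')\bigr),
\qquad\psi(x)=\cosh x-1+h.
\]
With $u=\cosh x-1\ge0$ and $h\le1$, we have $\psi'(x)^2=u^2+2u\le(u+h)^2/h$. So $\log\psi$
is $h^{-1/2}$-Lipschitz.

Individual $i$ enters $z_t(A)-z_t(A')$ only through the term
\[
\beta x_{it}\bigl(I(i\text{ active in }A)-I(i\text{ active in }A')\bigr)\in[-\beta,\beta].
\]
Each value of $\psi$ is therefore $2\beta h^{-1/2}$-stable, and $\beta h^{-1/2}\le\kappa$ by
\eqref{eq.par}. It follows that the numerator of \eqref{eq.starprob} is $10\kappa$-stable,
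and that the quotient is $22\kappa$-stable.
\end{proof}

\section{Proofs of Theorem \ref{thm.sim} and Lemma \ref{lem.res}}\label{app.sim}

\begin{proof}[Proof of Theorem~\ref{thm.sim}]
Give each positive answer of \Logistic\ a star, independently with probability $h$. Call
this the \emph{marked process}. The probability that it produces $J$ or more stars is at
most $(ch)^J=2^{-J}\le\zeta/2$.

We couple it with \HAR\ one epoch at a time. Suppose that the two agree up to the start of
an epoch. Consider a possible outcome of this epoch, with $j$ unstarred positive answers
and $j^*\in\{0,1\}$ stars, and let $y$ be that outcome with the star erased. The marked
process gives it probability $(1-h)^jh^{j^*}P(y)$. By \eqref{eq.star}, \HAR\ outputs a star
with probability at least $h/(1+V)$. So it gives the outcome probability at least
$(1-h)^jh^{j^*}/Z(y)$. The total variation distance between the two laws of the epoch is
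thus at most the expectation of $(1-1/(P(y)Z(y)))_+$ under the marked process.

Draw the marks in advance and condition on them. Then $y$ is the transcript of \Logistic\
with an analyst who continues the interaction and also stops at a prescribed positive
answer. Its queries are consecutive queries of the original analyst, so $D$ is resilient
for it. By Lemma~\ref{lem.key}, the distance is at most $5e^{-L}$.

Finally, $J\le2/\zeta$ and $e^{-L}\le\zeta^2/32$. So the coupling fails with probability at
most $5Je^{-L}+\zeta/2\le\zeta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem.res}]
Fix a transcript, and let $\nu_t=\E q_t(d_1)$. Fix a set $A$, a vector $\xi$ with $b\ge1$
non-zero entries, and intervals for those $b$ individuals. Fix also a vector $u$ from a
$\frac12$-net of the unit sphere of $\mathbb R^A$, of size at most $5^a$. The sum
\[
\sum_i\xi_i\sum_{t\in A\cap I_i}u_t(x_{it}-\nu_t)
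\]
has $b$ independent centered $\sigma$-sub-Gaussian terms. It exceeds
$\sigma\sqrt{6Lb(a+b)}$ with probability at most $e^{-3L(a+b)}$. For a given $b$, the number
of choices is at most
\[
(k+1)^c\,(k+1)^a\,5^a\,(2nk^2)^b\le e^{2L(a+b)}.
\]
So, except with probability $\sum_{b\ge1}e^{-L(a+b)}\le\zeta$, all the vectors
$\bigl(\sum_{i:t\in I_i}\xi_i(x_{it}-\nu_t)\bigr)_{t\in A}$ have Euclidean norm at most
$r_b=2\sigma\sqrt{6Lb(a+b)}$.

Taking $\xi=(1,\dots,1)$ and full intervals shows that, on $A$, the empirical means are
within distance $r_n/n$ of $(\nu_t)$. Replacing $\nu_t$ by the empirical mean therefore adds
at most $br_n/n\le r_b$ to the norm. Since $(2r_b)^2=96\sigma^2Lb(a+b)$, the lemma follows.
\end{proof}

\section{Proof of Lemma \ref{lem.key}}\label{app.key}

\begin{proof}
\textbf{Step 1: a random rival.}
At each step draw $y_t$ and $y'_t$ independently, each equal to $1$ with probability
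$1/(1+e^{-z_t})$. Show only $y_t$ to the analyst. Put $v_t=y'_t-y_t$ and
$\mathbf A=\{t:v_t\ne0\}$. Then $y\sim P$, we have $v_t=s_t$ for $t\in\mathbf A$, and
\begin{equation}\label{eq.law}
\Pr(\mathbf A=A\mid y)=P(y)\exp\Bigl(\sum_{t\in A}s_tz_t\Bigr).
\end{equation}
Given the past, $v_t\in\{-1,0,1\}$ is symmetric. Since $\cosh x\le e^{x^2/2}$, every
predictable sequence $(F_t)$ satisfies the standard bound (cf.\ \cite{dlP99})
\begin{equation}\label{eq.mart}
\E\exp\Bigl(\sum_tv_tF_t-\frac12\sum_{t\in\mathbf A}F_t^2\Bigr)\le1.
\end{equation}
At most $c$ of the $v_t$ equal $-1$, because $v_t=-1$ forces $y_t=1$. So $|\mathbf A|=a$
implies $\sum_tv_t\ge a-2c\ge a/2$. Taking $F_t=1/2$ in \eqref{eq.mart} gives
\begin{equation}\label{eq.size}
\Pr(|\mathbf A|=a)\le e^{-a/8}=e^{-4cL}.
\end{equation}

\textbf{Step 2: reduction to small rivals.}
Once a rival has $a$ elements, each further element $t$ multiplies its weight by $k^{-s_t}$.
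Also $\prod_t(1+k^{-s_t})\le e(k+1)^c\le e^{cL}$. Grouping the large rivals by their first
$a$ elements, we get
\begin{equation}\label{eq.split}
Z(y)\le\sum_{|A|\le a}w(A)+e^{cL}\sum_{|A|=a}w(A).
\end{equation}

For a rival $A$, say that $i$ is \emph{frozen at step $t$} if
$|\ell_i(A\cap\{1,\dots,t-1\})|\ge\kappa$. The steps at which $i$ is frozen form an
interval, and so do the remaining steps. Let $B(A)=\{i:|\ell_i(A)|\ge\kappa\}$, which contains
everyone who is ever frozen. If $|A|\le a$, then
\begin{equation}\label{eq.Y}
\log w(A)=\sum_{t\in A}s_tz_t+Y(A),\qquad
Y(A)=-\beta\sum_{t\in A}s_t\sum_{i\text{ frozen at }t}x_{it}.
\end{equation}

We will repeatedly use the decomposition $\beta x_{it}=\beta\tilde x_{it}+z_t/n$. Consider
any sequence $g_t=\beta\sum_{i:t\in I_i}\xi_i\tilde x_{it}$ that involves $b$ individuals,
as in Definition~\ref{def.res}. For $|A|\le a$, resilience, \eqref{eq.par} and
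Cauchy--Schwarz give
\begin{equation}\label{eq.norms}
\sum_{t\in A}g_t^2\le\frac{\kappa^2\,b(a+b)}{64aL},\qquad
\sum_{t\in A}|g_t|\le\frac{\kappa\sqrt{b(a+b)}}{8\sqrt L}.
\end{equation}
Call a rival with $|A|\le a$ \emph{light} if $\sum_{t\in A}|z_t|\le n\kappa/2$, and
\emph{heavy} otherwise.

\textbf{Step 3: light rivals.}
For $\xi\in\{-1,0,1\}^n$ define
\[
g_t=-\beta\sum_{i\text{ frozen at }t}\tilde x_{it},\qquad
g^\xi_t=\beta\sum_{i\text{ not frozen at }t}\xi_i\tilde x_{it}.
\]
Say that $A$ has \emph{type} $\xi$ if it is light, $\xi_i=\operatorname{sign}\ell_i(A)$ on
$B(A)$, and $\xi_i=0$ elsewhere. Let $A$ have type $\xi$, and let $b=|B(A)|$. In each of
$Y(A)$ and $\sum_i\xi_i\ell_i(A)$, the terms $z_t/n$ contribute at most
$\frac bn\sum_{t\in A}|z_t|\le b\kappa/2$ in absolute value. Since
$\sum_i\xi_i\ell_i(A)\ge b\kappa$, we obtain
\begin{equation}\label{eq.two}
\sum_{t\in A}s_tg^\xi_t\ge\frac{b\kappa}2,\qquad
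Y(A)\le\sum_{t\in A}s_tg_t+\frac{b\kappa}2.
\end{equation}
The first inequality and \eqref{eq.norms} give $16Lb\le a+b$. Hence
\begin{equation}\label{eq.few}
|B(A)|\le a\quad\text{for every light $A$.}
\end{equation}

Now fix $\xi$ with $b\ge1$ non-zero entries. Put $u=16L/\kappa\ge2$ and
$F_t=2g_t+(u-2)g_t^\xi$, computed along $\mathbf A$. This sequence is predictable. On the
event that $\mathbf A$ has type $\xi$, \eqref{eq.norms} and \eqref{eq.few} give
\[
\frac12\sum_{t\in\mathbf A}F_t^2\le\frac{u^2}2\cdot\frac{\kappa^2b}{32L}=4Lb.
\]
On the same event, \eqref{eq.two} then gives
\[
2Y(\mathbf A)\le\sum_tv_tF_t+2b\kappa-8Lb
\le\sum_tv_tF_t-\frac12\sum_{t\in\mathbf A}F_t^2-3Lb.
\]
By \eqref{eq.mart}, $\E[e^{2Y(\mathbf A)}I(\mathbf A\text{ has type }\xi)]\le e^{-3Lb}$.
There are at most $(2n)^b\le e^{Lb}$ vectors $\xi$ for each $b$, so
\begin{equation}\label{eq.light}
\E\bigl[e^{2Y(\mathbf A)}I(\mathbf A\text{ light},\ B(\mathbf A)\ne\emptyset)\bigr]
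\le\sum_{b\ge1}e^{-2Lb}\le e^{-L}.
\end{equation}
If $B(A)=\emptyset$ then $Y(A)=0$. Thus
$\E[e^{2Y(\mathbf A)}I(\mathbf A\text{ light})]\le2$. By Cauchy--Schwarz and \eqref{eq.size},
\begin{equation}\label{eq.full}
e^{cL}\,\E\bigl[e^{Y(\mathbf A)}I(\mathbf A\text{ light},\ |\mathbf A|=a)\bigr]
\le\sqrt2\,e^{-cL}\le2e^{-L}.
\end{equation}

\textbf{Step 4: heavy rivals.}
Call $y$ \emph{typical} if $P(y)\ge e^{-2cL}$. There are at most $e^{cL}$ transcripts, so
$y$ is atypical with probability at most $e^{-L}$. For typical $y$, \eqref{eq.recip} gives
$\sum_t(s_tz_t)_+\le2cL$.

Let $y$ be typical and $A$ heavy. Let $n_t$ be the number of individuals not frozen at step
$t$. By \eqref{eq.n} we have $a\le n/2$, so \eqref{eq.norms} with $b=n$ gives
\[
\log w(A)=\sum_{t\in A}s_t\Bigl(\frac{n_t}nz_t
+\beta\sum_{i\text{ not frozen at }t}\tilde x_{it}\Bigr)
\le\sum_{t\in A}\frac{n_t}n\,s_tz_t+\frac{n\kappa}8.
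\]
Let $t^*$ be the first element of $A$ at which the running sum of $|z_t|$ over $A$ exceeds
$n\kappa/2$. The part of $A$ before $t^*$ is light. By \eqref{eq.few}, $n_t\ge n/2$ for all
$t\le t^*$. Over the steps $t\le t^*$ in $A$, the negative parts of $s_tz_t$ sum to at least
$n\kappa/2-2cL$. Therefore
\[
\log w(A)\le2cL-\frac12\Bigl(\frac{n\kappa}2-2cL\Bigr)+\frac{n\kappa}8
=3cL-\frac{n\kappa}8\le3cL-2aL,
\]
where the last step uses \eqref{eq.n}. There are at most $(k+1)^a\le e^{aL}$ heavy rivals.
Their total contribution to the right side of \eqref{eq.split} is at most
$2e^{4cL-aL}\le e^{-L}$.

\textbf{Step 5: conclusion.}
Multiply \eqref{eq.split} by $P(y)\le1$. For $|A|\le a$, \eqref{eq.law} and \eqref{eq.Y} give
$P(y)w(A)=\Pr(\mathbf A=A\mid y)e^{Y(A)}$, and
$e^{Y(A)}\le1+e^{2Y(A)}I(B(A)\ne\emptyset)$. So for typical $y$,
\begin{align*}
P(y)Z(y)-1\le{}&\E\bigl[e^{2Y(\mathbf A)}I(\mathbf A\text{ light},\ B(\mathbf A)\ne\emptyset)\bigm|y\bigr]\\
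&+e^{cL}\,\E\bigl[e^{Y(\mathbf A)}I(\mathbf A\text{ light},\ |\mathbf A|=a)\bigm|y\bigr]+e^{-L}.
\end{align*}
The right side is non-negative. By \eqref{eq.light} and \eqref{eq.full}, its mean is at
most $4e^{-L}$. Since $(1-1/x)_+\le\min\{1,(x-1)_+\}$ for $x>0$, adding the probability
that $y$ is atypical completes the proof.
\end{proof}

\section{Proofs of Theorem \ref{thm.fdr} and Corollary \ref{cor.saffron}}\label{app.fdr}

\begin{proof}[Proof of Theorem~\ref{thm.fdr}]
(a) Along any transcript, the queries are a subsequence of the $\phi_t$, shifted by
constants. By Lemma~\ref{lem.res} and Theorem~\ref{thm.sim}, we may replace \HAR\ by
\Logistic\ outside an event of probability $2\zeta$. The noises $N_t$ are continuous and
independent of the data. So almost surely, until the cutoff, hypothesis $t$ is rejected
exactly when
\[
G_t(\min\{S_t+N_t,n\}-\Delta)\le\alpha_t.
\]
Let $\bar N_t$ be $N_t$ clipped to $[-\Delta,\Delta]$. Some $N_t$ is changed by this with
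probability at most $2ke^{-L}\le\zeta$. Define
$\tilde p_t=G_t(\min\{S_t+\bar N_t,n\}-\Delta)$. The argument of $G_t$ lies in
$[S_t-2\Delta,S_t]$, which gives both bounds.

(b) By (a), it suffices to show that the rule run on $(\tilde p_t)$ and stopped at its
$c$-th rejection has FDR at most $\alpha$. We use the leave-one-out argument of
\cite{JM18,RYWJ17}, keeping track of the cutoff. Let $R_j$ and $\alpha_j$ refer to the
unstopped rule, and put
\[
E_j=I\Bigl(\sum_{u<j}R_u<c\Bigr),\qquad
K=\max\Bigl\{1,\min\Bigl\{c,\sum_{j\le t}R_j\Bigr\}\Bigr\}.
\]
For a null $j\le t$, let $K_j$ be the value of $K$ when $\tilde p_j$ is replaced by $0$.
Then $K_j=K$ whenever $R_j=1$, and $K_j\ge K$ always, by monotonicity. The triple
$(E_j,\alpha_j,K_j)$ is independent of $\tilde p_j$, and $\tilde p_j\ge p_j$. Hence
\[
\E\frac{E_jR_j}K=\E\frac{E_jI(\tilde p_j\le\alpha_j)}{K_j}
\le\E\frac{E_j\alpha_j}{K_j}\le\E\frac{E_j\alpha_j}K.
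\]
The level condition, applied at the earlier of $t$ and the $c$-th rejection, gives
$\sum_{j\le t}E_j\alpha_j\le\alpha K$. Summing over the nulls proves the claim.

(c) Iterating \eqref{eq.sens} gives $\tilde p_t\le e^\omega\max\{p_t,\mu\}$. By induction
on $t$, lowering the inputs of a monotone rule can only add rejections. Now apply (a).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor.saffron}]
Each feature is queried at most twice, so the queries are $\sqrt2\sigma$-sub-Gaussian. The
proof of (a) gives values $\tilde p'_t$ and $\tilde p''_t$ for the two tests of hypothesis
$t$. Set $\tilde p_t=\tilde p'_t$ if $\tilde p'_t>\lambda$, and
$\tilde p_t=\min\{\tilde p''_t,\lambda\}$ otherwise. This lies between $\tilde p'_t$ and
$\tilde p''_t$, so it obeys the bounds in (a). On the coupling event, hypothesis $t$ is a
candidate exactly when $\tilde p_t\le\lambda$, and it is rejected exactly when
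$\tilde p_t\le\alpha_t$. This proves (a). Part (b) follows from the guarantee for SAFFRON
quoted in Section~\ref{s.fdr}.
\end{proof}

\section{Proofs of Corollary \ref{cor.bern} and Theorem \ref{thm.lower}}\label{app.lower}

\begin{proof}[Proof of Corollary~\ref{cor.bern}]
Apply Theorem~\ref{thm.fdr} with $\sigma=1/2$, $\zeta=1/n$, $\mu=1/(nk)$, and LORD++ at
level $\alpha'=\alpha-3/n$. Both $L$ and $J$ are $O(\log n)$. So \eqref{eq.n} holds for large
$n$, and $\omega=O(\sqrt{c/n}\,\log^4n/\eps)=o(1)$. Every level is at least $\alpha'/(2k)$,
which exceeds $e^\omega\mu$ for large $n$. The levels are linear in $(\alpha',W_0)$. Hence
the comparison rule in part (c) is LORD++ at level $e^{-\omega}\alpha'$, run on the original
$p$-values.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.lower}]
(a) Use the constant rule $\alpha_t=1/(100k)$, and let $r=\sqrt{n\log(100k)/2}$. The
assumption on $\theta$ says that $n\theta\ge2r+2\Delta$. With probability at least $0.99$,
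no null has $p_t\le\alpha_t$. By Hoeffding's inequality, with probability at least $0.99$
every non-null has $S_t\ge n/2+n\theta-r$, and then
$G_t(S_t-2\Delta)\le G_t(n/2+r)\le\alpha_t$. By Theorem~\ref{thm.fdr}(a), the procedure
rejects exactly the non-nulls with probability at least $0.95$.

(b) Let $\Pr_H$ be the law of the output $\mathcal R$ when $H$ is the set of non-nulls. For
$|H|=c$, let $E_H$ be the event that $|\mathcal R\cap H|\ge c/2$ and $|\mathcal R|\le2c$.
By Markov's inequality, $\Pr_H(E_H)\ge1/2$. A fixed set of size at most $2c$ contains $c/2$
or more elements of a uniformly random $H$ with probability at most $2^{2c}(c/k)^{c/2}$.
So some $H$ has $\Pr_\emptyset(E_H)\le(16c/k)^{c/2}$.

Suppose that the databases under $H$ and under $\emptyset$ can be coupled so that, with
probability at least $3/4$, their output distributions agree within a factor $e^{\eps r}$.
Then $\Pr_\emptyset(E_H)\ge e^{-\eps r}/4$, and so $\eps r\ge\Psi$.

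The Kullback--Leibler divergence of one row under $H$ from one row under $\emptyset$ is at
most $4c\theta^2$. By Pinsker's inequality, the rows can be coupled to differ with
probability at most $\min\{1,\theta\sqrt{2c}\}$. By Markov's inequality, we may take
$r=4n\min\{1,\theta\sqrt{2c}\}$.

(c) Two vectors in $\{0,\dots,n\}^k$ at $\ell_\infty$ distance one are the column sums of a
pair of neighbors. Indeed, in each column where they differ, let the first $n-1$ rows add up
to the smaller value. The output distribution depends only on the column sums, so it
changes by a factor of at most $e^{\eps r}$ when they move by $r$ in $\ell_\infty$. Under the
monotone coupling, $c$ of the sums move, each by a $\mathrm{Bin}(n,\theta)$ amount. Since
$\E e^{\mathrm{Bin}(n,\theta)}\le e^{2n\theta}$, all of them move by at most
$r=2n\theta+\log4c$ with probability at least $3/4$. Conclude as in (b).
\end{proof}

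\section{Proof of Theorem \ref{thm.char}}\label{app.char}

\begin{proof}
Given a private algorithm, let the predictor guess its more likely next decision on the
columns seen so far, conditionally on its earlier decisions being $y_1,\dots,y_{t-1}$. For
$(D,y)\in\mathcal P$ and $M=M(D',y)$,
\[
2^{-M}\ge\Pr(\text{the output on $D'$ is }y)\ge\tfrac34e^{-\eps d(D,D')}.
\]
If $M\ge1$, this gives $\eps d(D,D')\ge M\log(3/2)\ge M/3$.

Conversely, take a predictor with the stated margin $g$, and let $\kappa=\eps/11$. Let $M_t$
count its mistakes in the first $t$ steps. Define $m_0=0$ and
\[
m_t(y_1,\dots,y_t)=\max_{D'}\bigl\{gM_t(D',y)-d(D_{\le t},D')\bigr\},
\]
where $D_{\le t}$ consists of the first $t$ columns of $D$, and $D'$ ranges over all
$n\times t$ arrays. This score changes by at most one between neighbors. Appending true
columns of $D$ to a maximizer leaves its distance unchanged, which has two consequences.
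First, $m_t\ge m_{t-1}$ for both values of $y_t$, and $m_t\ge m_{t-1}+g$ for at least one of
them. Second, all the scores along $y$ vanish when $(D,y)\in\mathcal P$.

Let $Z_t=1+\frac\zeta k\sum_{1\le u\le t}e^{\kappa m_u}$. It is $\kappa$-stable and at most
$2e^{\kappa m_t}$. Let $Z_t^0$ and $Z_t^1$ be its values for the two choices of $y_t$, and
define $U$ and $V$ by $Z_t^0=(1+U)Z_{t-1}$ and $Z_t^1=(1+V)Z_{t-1}$. On every database,
\[
UV\ge\Bigl(\frac\zeta k\Bigr)^2\frac{e^{\kappa(2m_{t-1}+g)}}{Z_{t-1}^2}
\ge\frac{\zeta^2e^{\kappa g}}{4k^2}=2.
\]
The algorithm answers $0$ with probability $1/(1+U)$ and $1$ with probability $1/(1+V)$.
Otherwise it halts and accepts all the remaining hypotheses.

It completes the sequence $y$ without halting with probability $1/Z_k$. This is
$\kappa$-stable, and it equals $1/(1+\zeta)\ge1-\zeta$ when $(D,y)\in\mathcal P$. It halts
at step $t$ after a given prefix with probability $Z_{t-1}(UV-1)/(Z_t^0Z_t^1)$. Here $UV$ is
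$4\kappa$-stable and at least $2$, so $UV-1$ is $8\kappa$-stable. Every outcome therefore
has an $11\kappa$-stable probability, and the algorithm is $\eps$-differentially private.
\end{proof}

\end{document}
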